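\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{exa}{Example}
\newtheorem{rmk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\Conv}{\operatorname{Conv}}
\newcommand{\argmin}{\mathop{\mathrm{argmin}}}

\title{Robustness of Sparse NMF with Archetypal Regularization:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the robustness theorem of Behdin and Mazumder (2024) for sparse nonnegative matrix factorization (NMF) with archetypal regularization. The theorem bounds (a) the distance from the true archetypes to the estimated ones (weak robustness) and (b) under a smallness condition, the distance in the opposite direction (strong robustness). We obtain both parts from one inequality, whose proof takes about a page and uses only elementary linear algebra. The proof writes each set of archetypes in terms of the other and reads a matching off the diagonal of the resulting identity. Our constants are no larger than the original ones, and the smallness condition is not needed. An example shows that the resulting dependence on the noise has the correct order in both the rank and the condition number.
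\end{abstract}

\section{Introduction}
In Nonnegative Matrix Factorization (NMF) \citep{LS}, a data matrix $X\in\R^{m\times n}$ is approximated by a product $WH$ with $W\in\R_{\ge0}^{m\times k}$ and $H\in\R_{\ge0}^{k\times n}$. When the rows of $W$ sum to one, each data point is approximated by a mixture of the $k$ rows of $H$, called archetypes. Enlarging the convex hull of the archetypes never worsens the fit, so a further criterion is needed to choose among them.

\smallskip
\noindent\textbf{Archetypal Analysis and Sparsity.} Archetypal Analysis (AA) \citep{CB} confines the archetypes to the convex hull of the data. \citet{JM} instead minimize their distance to this hull, and prove robustness to noise under a uniqueness assumption. \citet{BM} add a budget on the number of nonzero entries of $H$, which gives Sparse AA (SAA). Their main result (Theorem~3 there) says that SAA is weakly and strongly robust, even if the true archetypes are not sparse. Its proof uses eight lemmas, one of them quoted from \citet{JM}, and a second lemma of \citet{JM} on the conditioning of the estimate. We know of no other proof. For AA without sparsity, \citet{TLD} state a related result and omit the proof.

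\smallskip
\noindent\textbf{Robustness.} The main difficulty is to show that two sets of archetypes with nearby convex hulls are themselves close. \citet[Lemma~1]{Ng} proves such a statement for polytopes that both satisfy an angle condition. The literature on near-separable NMF \citep{AGKM,BRRT,G13} uses the principle that a convex combination can approach a vertex of a simplex only by using a point with a large weight on that vertex. See also \citet{G19} for a tight analysis when the archetypes are chosen among the data points. For minimum-volume NMF with small noise, \citet{BGS} express one set of factors through the other and show that the coefficient matrix is nearly a permutation.

We use both the principle above and this comparison with a permutation. We also keep the plan of \citet{JM} and \citet{BM}, which compares the hulls first and the archetypes second. The use of the thresholded true archetypes as a feasible point is due to \citet{BM}. What we add is a direct argument for the second step that loses no factor of $k$ and assumes nothing about the estimate or the noise level.

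\smallskip
\noindent\textbf{Our Contributions.}
\begin{itemize}
\item We give a short, self-contained proof of Theorem~3 of \citet{BM}, including its explicit constants. One argument covers weak and strong robustness.
\item The same argument matches estimated and true archetypes one-to-one, and removes the smallness condition from strong robustness.
\item The coefficient of the noise level becomes $O(\kappa\sqrt{k})$, where $\kappa$ is the condition number of the true archetypes. We show that this order is attained.
\end{itemize}

\noindent\textbf{Notation.} We write $[k]=\{1,\dots,k\}$, $U_i$ for the $i$-th row of a matrix $U$, and $\Conv(U)$ for the convex hull of its rows. A matrix is \emph{stochastic} if it is nonnegative and each row sums to one. Let
\[
D(U,V)=\sum_i\min_{v\in\Conv(V)}\|U_i-v\|_2^2,\qquad
d(U,V)=D(U,V)^{1/2}=\min_{S\text{ stochastic}}\|U-SV\|_F .
\]
The matrix $P_\ell(H)$ keeps $\ell$ entries of $H$ of largest magnitude and sets the others to zero. For $H\in\R^{k\times n}$ of rank $k$, $\sigma_{\max}(H)$ and $\sigma_{\min}(H)$ are its first and $k$-th singular values. The proofs are in the appendix.

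\section{Problem Formulation}
Given data $X\in\R^{m\times n}$, a tolerance $\alpha$ and a sparsity budget $\ell$, the SAA estimator of \citet{BM} is
\begin{equation}\label{saa}
\hat H\in\argmin_{H\in\R_{\ge0}^{k\times n}}\ D(H,X)\quad\text{s.t.}\quad d(X_i,H)\le\alpha,\ i\in[m];\quad \|H\|_0\le\ell,
\end{equation}
where $\|H\|_0$ counts the nonzero entries of $H$.

\subsection{Model setup}\label{model}
We observe $X=X_0+Z$ with $X_0=W_0H_0$. Here $W_0\in\R^{m\times k}$ is stochastic, $H_0\in\R_{\ge0}^{k\times n}$ has rank $k$, and $Z$ is arbitrary. The model of \citet{BM} is a special case: there $X_0$ has rank $k$, and $H_0$ minimizes $D(H,X_0)$ over nonnegative $H$ with $D(X_0,H)=0$. We do not use this minimality.

The three sources of error are noise, lack of sparsity, and lack of separability. They are measured, respectively, by
\[
\delta=\max_{i\in[m]}\|Z_i\|_2,\qquad \beta=\|H_0-P_\ell(H_0)\|_F,\qquad \gamma=d(H_0,X_0).
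\]
Let $h_1,\dots,h_k$ be the rows of $H_0$, and put
\[
b=\max_{i,j\in[k]}\|h_i-h_j\|_2,\qquad \rho=\frac{b}{\sigma_{\min}(H_0)},\qquad \kappa=\frac{\sigma_{\max}(H_0)}{\sigma_{\min}(H_0)} .
\]
Since $h_i-h_j=(e_i-e_j)^{T}H_0$ for standard basis vectors $e_i,e_j$, we have $\rho\le\sqrt2\,\kappa$.

\subsection{Weak and strong robustness}
For $H,H'\in\R^{k\times n}$, let
\[
\LL(H,H')=\sum_{i=1}^k\min_{j\in[k]}\|H_i-H'_j\|_2^2,\qquad
\MM(H,H')=\min_{\pi}\sum_{i=1}^k\|H_{\pi(i)}-H'_i\|_2^2,
\]
where $\pi$ ranges over permutations of $[k]$. In the terminology of \citet{BM}, \emph{weak robustness} is a bound on $\LL(H_0,\hat H)$ and \emph{strong robustness} is a bound on $\LL(\hat H,H_0)$. A permutation gives a partner to every row of either matrix, so
\begin{equation}\label{both}
\max\{\LL(H_0,\hat H),\ \LL(\hat H,H_0)\}\le\MM(\hat H,H_0).
\end{equation}
It therefore suffices to bound $\MM$.

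\section{Robustness of Sparse Archetypal Analysis}
Our main result is the following inequality.

\begin{thm}\label{main}
In the model of Section~\ref{model}, set $\alpha=\delta+\beta$. Then problem~\eqref{saa} is feasible, and every solution $\hat H$ satisfies
\begin{equation}\label{mainbound}
\MM(\hat H,H_0)^{1/2}\le(1+4\rho)\bigl(\gamma+2\sqrt k\,\delta+\sqrt k\,\beta\bigr).
\end{equation}
\end{thm}

Note that $1+4\rho\le 1+4\sqrt2\,\kappa\le7\kappa$. Comparing coefficients gives the original theorem.

\begin{cor}[Theorem~3 of \citealp{BM}, without the smallness condition]\label{orig}
In the setting of Theorem~\ref{main}, let $\tilde X_0\in\R^{k\times n}$ have as its $i$-th row a row of $X_0$ nearest to $h_i$, and let $\tilde\gamma=d(H_0,\tilde X_0)$. With the constants of \citet{BM}, listed in~\eqref{constants}, we have:
\begin{enumerate}
\item (Weak Robustness) \ $\LL(H_0,\hat H)^{1/2}\le c_1\tilde\gamma+c_2\delta+c_3\beta$.
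\item (Strong Robustness) \ $\LL(\hat H,H_0)^{1/2}\le c_8\tilde\gamma+c_9\delta+c_{10}\beta$.
\end{enumerate}
\end{cor}

The original theorem asserts the second part under an additional hypothesis $c_4\tilde\gamma+c_5\delta+c_6\beta\le c_7$, which in particular forces $\delta\le\sigma_{\min}(H_0)/(12k^{5/2})$. The constants $c_4,\dots,c_7$ play no role here.

The idea of the proof is as follows. Feasibility of $\hat H$ bounds $d(H_0,\hat H)$, and optimality bounds $d(\hat H,H_0)$. Thus $\hat H\approx AH_0$ and $H_0\approx B\hat H$ for stochastic matrices $A$ and $B$, and so $BA\approx I$. The $i$-th diagonal entry of $BA$ is an average of the $i$-th column of $A$, so each column of $A$ has an entry near one. Two such entries cannot share a row, and this gives the matching. Lemma~\ref{match} makes this precise. It is a quantitative form of the classical fact that a stochastic matrix with a stochastic inverse is a permutation matrix.

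\paragraph{Comparison with \citet{BM}:} The original proof passes from hulls to archetypes with an inequality quoted from \citet{JM}, applied once in each direction. That inequality requires both matrices to have full rank, which leads to two perturbation and limit arguments. It also involves the condition number of its first argument. Strong robustness therefore needs a separate bound on the condition number of $\hat H$, and the smallness condition enters there. Our proof inverts only $H_0$, so none of these steps arises. We also work with $d$ throughout, and so avoid the conversions between sums of distances and sums of squared distances that contribute further powers of $k$.

\subsection{Tightness in the separable case}
The model is separable when every $h_i$ is a row of $X_0$. Then $\gamma=0$, and Theorem~\ref{main} gives an error of order $\kappa\sqrt k\,(\delta+\beta)$. The bounds in Proposition~1 of \citet{BM}, which are specific to this case, have order $(\kappa\sqrt k+k)(\delta+\beta)$. Their Example~3 has $\kappa=1$ and error $\sqrt k\,\delta$, leaving a gap of $\sqrt k$ that Theorem~\ref{main} closes. The next example shows that the factor $\kappa$ is needed as well.

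\begin{exa}\label{tight}
Let $0<\varepsilon\le1$ and $0<s\le1/2$, and set
\[
H_0=\begin{bmatrix}0&0&1\\2&0&1\\1&\varepsilon&1\end{bmatrix},\qquad
H=\begin{bmatrix}0&0&1\\2&0&1\\1+s&(1+s)\varepsilon&1\end{bmatrix}.
\]
Let $X_0$ have rows $h_1,h_2,h_3$ and $(1-s)h_3+sh_2$. Add the noise $(0,2s\varepsilon,0)$ to the last row, which moves it to $H_3$. With $\ell=kn$ we have $\beta=\gamma=0$ and $\delta=2s\varepsilon$. Since $h_3=(sH_1+H_3)/(1+s)$, we have $\Conv(X)=\Conv(H)$. Hence $H$ solves~\eqref{saa} with objective value zero.

The first coordinates show that $h_3$ is at distance at least $s$ from every row of $H$, and that $H_3$ is at distance at least $s$ from every row of $H_0$. Also $H_0=G\operatorname{diag}(1,\varepsilon,1)$ for a fixed invertible matrix $G$, so $\kappa$ is within a constant factor of $1/\varepsilon$.

Now replace each of $H_0,H,X_0,X$ by a block diagonal matrix with $q$ copies of itself, so that $k=n=3q$, and keep $\ell=kn$. The quantities $\kappa,\delta,\beta,\gamma$ do not change, and $H$ remains optimal. Rows from different blocks are at distance at least $\sqrt2$. Therefore
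\[
\min\{\LL(H_0,H),\LL(H,H_0)\}^{1/2}\ge\sqrt q\,s=\frac{\sqrt{k}\,\delta}{2\sqrt3\,\varepsilon}\ge c\,\kappa\sqrt k\,\delta
\]
for an absolute constant $c>0$.
\end{exa}

\begin{rmk}
The quoted inequality mentioned above is printed as Lemma~4 of \citet{BM} in the form
\[
\LL(U,V)^{1/2}\le2\,\frac{\sigma_{\max}(U)}{\sigma_{\min}(U)}\,d(U,V)+(1+\sqrt2)\sqrt k\,d(V,U)
\]
for $U,V\in\R^{k\times n}$ of rank $k$. In this form it does not hold. The $3\times3$ matrices $U=H_0$ and $V=H$ of Example~\ref{tight} have $d(U,V)=0$ and $d(V,U)\le2s\varepsilon$, so it would give $s\le9s\varepsilon$, which fails for $\varepsilon=1/10$. The second term also needs a conditioning factor, as in Lemma~\ref{match}. By Corollary~\ref{orig}, the statement of their Theorem~3 is unaffected.
\end{rmk}

\section{Conclusion}
We have derived the weak and strong robustness of SAA from a single matching inequality, valid at every noise level. The optimization problem enters only through bounds on $d(H_0,\hat H)$ and $d(\hat H,H_0)$, so the argument applies to any estimator for which these two distances can be bounded. The coefficient of $\delta$ in~\eqref{mainbound} has the optimal order for SAA. We do not claim this for the coefficients of $\beta$ and $\gamma$.

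\appendix
\section*{Proofs and Technical Details}

\section{A Matching Lemma}
\begin{lem}\label{match}
Let $H_0\in\R^{k\times n}$ have rank $k$. For every $H\in\R^{k\times n}$,
\[
\MM(H,H_0)^{1/2}\le d(H,H_0)+2\rho\,\bigl[d(H,H_0)+d(H_0,H)\bigr].
\]
\end{lem}
\begin{proof}
Choose stochastic $k\times k$ matrices $A,B$ such that
\[
H=AH_0+E,\qquad H_0=BH+F,\qquad \|E\|_F=d(H,H_0),\qquad \|F\|_F=d(H_0,H).
\]
Let $Q$ be the pseudoinverse of $H_0$, so that $H_0Q=I$ and $Q$ has operator norm $1/\sigma_{\min}(H_0)$. Substituting the first equation into the second and multiplying by $Q$ gives
\[
I=B(A+EQ)+FQ .
\]
The $(i,i)$ entry of this identity says that $1-(FQ)_{i,i}$ is a convex combination of the entries in column $i$ of $A+EQ$. One of these entries, say in row $j_i$, is therefore at least $1-(FQ)_{i,i}$. That is,
\[
0\le t_i:=1-A_{j_i,i}\le(EQ)_{j_i,i}+(FQ)_{i,i}.
\]
As $i$ varies, the right side uses one entry from each column of $EQ$ and of $FQ$. Hence
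\begin{equation}\label{tbound}
\|t\|_2\le\|EQ\|_F+\|FQ\|_F\le\frac{\|E\|_F+\|F\|_F}{\sigma_{\min}(H_0)} .
\end{equation}

A row of $A$ has at most one entry larger than $1/2$, so the map $i\mapsto j_i$ is injective on $\{i:t_i<1/2\}$. Extend it from this set to a permutation $\pi$ of $[k]$ in any way. Then $1-A_{\pi(i),i}\le2t_i$ for all $i$: the left side equals $t_i$ if $t_i<1/2$, and is at most $1\le2t_i$ otherwise. Consequently,
\[
\|H_{\pi(i)}-h_i\|_2=\Bigl\|E_{\pi(i)}+\sum_{r\ne i}A_{\pi(i),r}(h_r-h_i)\Bigr\|_2\le\|E_{\pi(i)}\|_2+2b\,t_i .
\]
Taking the Euclidean norm over $i$ gives $\MM(H,H_0)^{1/2}\le\|E\|_F+2b\|t\|_2$, and~\eqref{tbound} completes the proof.
\end{proof}

\section{Proofs of Main Results}
\subsection{Proof of Theorem~\ref{main}}
\begin{proof}
We use a triangle inequality for $d$. If $U$ has $k$ rows, then
\begin{equation}\label{tri}
d(U,V')\le d(U,V)+\sqrt k\,\max_j d(V_j,V').
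\end{equation}
Indeed, the distance to $\Conv(V')$ is a convex function, so every point of $\Conv(V)$ is within $\max_j d(V_j,V')$ of $\Conv(V')$. Thus $d(U_i,V')\le d(U_i,V)+\max_j d(V_j,V')$, and we take the Euclidean norm over $i$.

The matrix $P=P_\ell(H_0)$ is feasible for~\eqref{saa}. It is nonnegative, it has at most $\ell$ nonzero entries, and since $\|(W_0)_i\|_2\le1$,
\[
d(X_i,P)\le\|X_i-(W_0)_iP\|_2=\|Z_i+(W_0)_i(H_0-P)\|_2\le\delta+\beta .
\]

Let $\eta=\gamma+2\sqrt k\,\delta+\sqrt k\,\beta$. Each row of $X_0$ is within $\delta$ of $\Conv(X)$. Each row of $X$ is within $\delta+\beta$ of $\Conv(\hat H)$ and within $\delta$ of $\Conv(H_0)$. Using these three facts in turn in~\eqref{tri},
\begin{align*}
d(H_0,X)&\le\gamma+\sqrt k\,\delta,\\
d(H_0,\hat H)&\le d(H_0,X)+\sqrt k\,(\delta+\beta)\le\eta,\\
d(\hat H,H_0)&\le d(\hat H,X)+\sqrt k\,\delta
\stackrel{(a)}{\le} d(P,X)+\sqrt k\,\delta
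\stackrel{(b)}{\le}\beta+d(H_0,X)+\sqrt k\,\delta\le\eta,
\end{align*}
where $(a)$ holds because $\hat H$ is optimal and $P$ is feasible, and $(b)$ holds because $\|P-SX\|_F\le\beta+\|H_0-SX\|_F$ for every $S$. Lemma~\ref{match} now gives $\MM(\hat H,H_0)^{1/2}\le(1+4\rho)\eta$.
\end{proof}

\subsection{Proof of Corollary~\ref{orig}}
The constants of \citet{BM} are
\begin{equation}\label{constants}
\begin{aligned}
c_1&=4k^{3/2}\kappa^2+(1+\sqrt2)k^{3/2}, & c_8&=7k\kappa+2(1+\sqrt2)k^2\kappa,\\
c_2&=4k^2\kappa+(1+\sqrt2)(k^{3/2}+k^2),\quad & c_9&=7\kappa(k+k^{3/2})+2(1+\sqrt2)k^{5/2},\\
c_3&=2k^2\kappa+(1+\sqrt2)k^2, & c_{10}&=7\kappa k^{3/2}+(1+\sqrt2)k^{5/2}.
\end{aligned}
\end{equation}
\begin{proof}
Since $\Conv(\tilde X_0)\subseteq\Conv(X_0)$, we have $\gamma\le\tilde\gamma$. By~\eqref{both} and Theorem~\ref{main}, both errors are at most $C\tilde\gamma+2\sqrt k\,C\delta+\sqrt k\,C\beta$, where $C=1+4\rho$.

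Part 1) We have $2\rho\le k^{3/2}\kappa$, because $\rho=0$ when $k=1$, and $2\sqrt2\le k^{3/2}$ when $k\ge2$. Hence
\[
C\le1+2k^{3/2}\kappa\le c_1,\qquad 2\sqrt k\,C\le2\sqrt k+4k^2\kappa\le c_2,\qquad \sqrt k\,C\le\sqrt k+2k^2\kappa\le c_3 .
\]

Part 2) Since $C\le7\kappa$ and $2\sqrt k\le k+k^{3/2}$, we have $C\le c_8$, $2\sqrt k\,C\le c_9$ and $\sqrt k\,C\le c_{10}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Arora et~al.(2012)]{AGKM}
S.~Arora, R.~Ge, R.~Kannan, and A.~Moitra.
Computing a nonnegative matrix factorization -- provably.
In \emph{Proceedings of STOC}, 2012. arXiv:1111.0952.

\bibitem[Barbarino et~al.(2025)]{BGS}
G.~Barbarino, N.~Gillis, and S.~Saha.
Robustness of minimum-volume nonnegative matrix factorization under an expanded sufficiently scattered condition.
arXiv:2511.04291, 2025.

\bibitem[Behdin and Mazumder(2024)]{BM}
K.~Behdin and R.~Mazumder.
Sparse NMF with archetypal regularization: Computational and robustness properties.
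\emph{Journal of Machine Learning Research}, 25(36):1--62, 2024. arXiv:2104.03527.

\bibitem[Bittorf et~al.(2012)]{BRRT}
V.~Bittorf, B.~Recht, C.~R\'e, and J.~A. Tropp.
Factoring nonnegative matrices with linear programs.
In \emph{Advances in Neural Information Processing Systems 25}, 2012.

\bibitem[Cutler and Breiman(1994)]{CB}
A.~Cutler and L.~Breiman.
Archetypal analysis.
\emph{Technometrics}, 36:338--347, 1994.

\bibitem[Gillis(2013)]{G13}
N.~Gillis.
Robustness analysis of Hottopixx, a linear programming model for factoring nonnegative matrices.
\emph{SIAM Journal on Matrix Analysis and Applications}, 34(3):1189--1212, 2013.

\bibitem[Gillis(2019)]{G19}
N.~Gillis.
Separable simplex-structured matrix factorization: Robustness of combinatorial approaches.
In \emph{Proceedings of ICASSP}, 2019.

\bibitem[Javadi and Montanari(2020)]{JM}
H.~Javadi and A.~Montanari.
Nonnegative matrix factorization via archetypal analysis.
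\emph{Journal of the American Statistical Association}, 115:896--907, 2020. arXiv:1705.02994.

\bibitem[Lee and Seung(1999)]{LS}
D.~D. Lee and H.~S. Seung.
Learning the parts of objects by non-negative matrix factorization.
\emph{Nature}, 401:788--791, 1999.

\bibitem[Nguyen(2015)]{Ng}
X.~Nguyen.
Posterior contraction of the population polytope in finite admixture models.
\emph{Bernoulli}, 21(1):618--646, 2015.

\bibitem[Tran et~al.(2023)]{TLD}
H.~Tran, Y.~Liu, and C.~Donnat.
Sparse topic modeling via spectral decomposition and thresholding.
arXiv:2310.06730, 2023.

\end{thebibliography}
\end{document}
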